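# Non-stochastic Budgeted Online Pricing with a Random Start Is Near-Optimal at Almost Every Budget Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer with a budget posts prices to $n$ sellers whose costs and values follow an arbitrary sequence, and she sees only the outcomes of her own offers. Vanishing regret is impossible in the worst case, because she cannot know whether to spend now or save for later. We show that a sequence can pose this dilemma at only a bounded number of time scales. Fix any oblivious sequence and any finite price set. Let a campaign start at a uniformly random slot, with a budget proportional to its length, and let the length double repeatedly from a polynomial threshold. Our policy, Gibbs-based Pricing (GIP), earns a $1-\varepsilon$ fraction of the best fixed price vector in hindsight at all but $O(\Lambda/\varepsilon)$ of these lengths in expectation, where $\Lambda=1+\ln\frac{v_{max}}{v_{min}c_{min}}$. The same holds against the best slowly changing randomized prices. The count does not depend on the number of sellers or prices, the budget rate, or the length of the sequence. A lower bound, which uses a small budget rate, shows that this order is optimal. When only the budget rate is known, we obtain expected relative regret $O(\Lambda\ln J/J)$ on average over $J$ doublings. For a constant value of $\Lambda$ and a small rate, we prove that the extra logarithm is necessary.

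## 1 Introduction

Budgets in online procurement belong to campaigns. A requester recruits crowd workers for one project, and an advertiser buys placements for one promotion. The market exists before the campaign begins and continues after it ends. It may drift, cycle or crash, but it usually does so without regard to one buyer's calendar.

Liu et al. (2025) model such a market by letting the costs and values of $n$ sellers change arbitrarily. Their goal is to learn the best fixed price vector in hindsight under a hard budget. The obstacle is the *spend-or-save dilemma* (Immorlica et al. 2022). If the first half of a campaign offers average deals and the second half is either much better or much worse, every policy loses a constant fraction of the reward in one of the two cases.

This example requires the market to turn at the right moment of the campaign. We ask for how many campaigns one sequence can arrange that.

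**Our Challenges.** We keep the arbitrary sequence, the hard budget and the hindsight benchmark, and we randomize only the start of the campaign. A sequence can still be hard for any one campaign length. The question is how many doublings of the length can be hard, and there are two difficulties in answering it sharply.

First, pacing algorithms compete with plans that spend evenly over windows much shorter than the campaign. An oscillation at any scale between the window and the campaign spoils such a guarantee, so each oscillation is charged at about $\ln(1/\varepsilon)$ lengths. Forecasting the shadow price of money from the recent past does not immediately help. Two periods can share an optimal shadow price while another price is optimal in the first and very poor in the second.

Second, a no-regret learner guarantees its Lagrangian payoff but not its spending, which can differ from that of every optimal fixed price.

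### Main Contributions

Throughout, the sequence is oblivious, the price set is finite, and the budget is a fixed rate times the length. The start is uniformly random, and lengths exceed a polynomial threshold.

1. **Few bad budget scales.** On every sequence, the expected number of doublings at which GIP has relative regret above $\varepsilon$ is $O(\Lambda/\varepsilon)$ (Theorem 1). A length drawn from $J$ doublings is therefore bad with probability $O(\Lambda/(\varepsilon J))$. The main tool is a free-energy potential, which forces a whole distribution of near-optimal shadow prices to be stable at most scales. The proof also covers adversarial semi-bandits with one knapsack and a bounded reward-to-cost ratio, up to a small additive term.
2. **A matching lower bound.** Suppose $c_{min}<1$, $\Lambda\ge1+\ln2$ and $\varepsilon\le1/10$. For a suitably small rate, every policy has $\Omega(\Lambda/\varepsilon)$ bad doublings, even with one seller and full information (Theorem 2).
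3. **The cost of an unknown budget.** A policy that knows only the rate has average expected relative regret $O(\Lambda\ln J/J)$ over $J$ doublings (Theorem 3). On instances with constant $\Lambda$ and a small rate, every such policy has regret $\Omega(\ln J/J)$ and $\Omega(\varepsilon^{-1}\ln\varepsilon^{-1})$ bad doublings (Theorem 4).

### Related Work

**Procurement Pricing and Knapsack Bandits.** Earlier work responds to the dilemma in three ways.

(1) *Restricting the input.* Budgeted pricing has been studied with i.i.d. sellers (Singla and Krause 2013; Badanidiyuru, Kleinberg, and Slivkins 2018) and in random order (Badanidiyuru, Kleinberg, and Singer 2012; Charalampopoulos, Fotakis, and Tolias 2026). Fikioris and Tardos (2023) assume approximate stationarity.

(2) *Accepting a competitive ratio.* Adversarial bandits with knapsacks have a logarithmic ratio (Immorlica et al. 2022; Kesselheim and Singla 2020), or one that depends on the budget rate (Castiglioni, Celli, and Kroer 2022). Liu et al. (2025) state sublinear $\alpha$-regret for $\alpha=\frac{v_{min}}{(2-c_{min})v_{max}}$. We do not use that bound. For equal values and unrestricted horizons, it would beat the $1+\ln(1/c_{min})$ lower bound for online knapsack (Zhou, Chakrabarty, and Lukose 2008).

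(3) *Restricting the benchmark.* Sublinear regret is possible against strategies that stay close to a prescribed spending pattern (Liakopoulos et al. 2019; Stradi et al. 2025; Braverman et al. 2025, 2026).

**Comparison with Existing Works.** Our benchmark may spend whenever it likes, and the buyer receives no spending plan. To our knowledge, regret against such a benchmark has not been studied over random campaigns in an arbitrary sequence.

The idea that every sequence is predictable on a random window of random scale is due to Drucker (2013); see also Feige, Koren, and Tennenholtz (2017). Qiao and Valiant (2019) extend it to functions that are concave under concatenation, and our telescoping sums are of this kind. Telescoping the windowed guarantee of Braverman et al. (2025) is a natural route to a qualitative form of our result. Theorem 3 takes this route, using exponential prices in the style of Zhou, Chakrabarty, and Lukose (2008). The sharp count in Theorem 1 needs a different potential and a different controller. It also borrows geometric re-solving from Agrawal, Wang, and Ye (2014) and a fixed point of learners from Blum and Mansour (2007).

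## 2 Preliminaries

**Non-stochastic Market.** There are $n$ sellers and $N$ slots. In slot $t$, seller $i$ has an item of cost $c_t^i\in[c_{min},1]$ and value $v_t^i\in[v_{min},v_{max}]$, where $c_{min},v_{min}>0$. The sequence is arbitrary, but it is fixed before any random choice. We rescale so that $v_{min}=1$, and put $\theta=v_{max}/c_{min}$ and $\Lambda=1+\ln\theta$.

**Semi-bandit Feedback.** Let $A\subseteq[c_{min},1]$ be a set of $K$ prices containing $1$. In each slot the buyer offers each seller a price $e\in A$, or makes no offer ($\bot$). She observes only the resulting reward $r_t^i(e)=v_t^i\mathbb I\{c_t^i\le e\}$ and payment $m_t^i(e)=e\,\mathbb I\{c_t^i\le e\}$. Our upper bounds use only the following facts:
$$0\le r_t^i(e)\le\theta m_t^i(e),\qquad m_t^i(e)\le1,\qquad m_t^i(1)=1\le r_t^i(1).\tag{1}$$

**Campaigns.** Fix a rate $\rho\in(0,n]$. A campaign of length $W$ is an interval of $W$ slots with budget $B=\rho W$. The policy knows $n,A,\theta,\rho$ and, unless stated otherwise, $W$. It sees nothing before the campaign. It is halted once less than $n$ of the budget remains, so it never overspends. Let $G$ be its total reward.

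**The Benchmark.** Cut the campaign into *blocks* of $a$ slots. A *plan* chooses a distribution on $A\cup\{\bot\}$ for every seller and block, together with a slot at which to stop. Let $\mathrm{OPT}$ be the largest expected reward of a plan whose expected payment is at most $B$. For every $a$, this dominates the best fixed price vector run until the money is gone. It also dominates the best fixed distribution with a stopping time.

We say that $a$ is *large* if it is a power of two exceeding a suitable fixed polynomial in $n,K,\theta,1/\rho,1/\varepsilon$. The block length does not grow with $W$.

**Relative Regret.** For $W\le N/2$, draw the start uniformly from $\{1,\dots,N-W+1\}$ and define the random variable
$$\mathcal R(W)=\max\{0,\,1-G/\mathrm{OPT}\}.$$
In the upper-bound proofs we extend the sequence periodically and draw the start from $\{1,\dots,N\}$. The market seen from the start is then a stationary process. Conditioning on the campaign lying inside $[1,N]$ at most doubles the expectation of any nonnegative quantity.

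## 3 Value Curves in Hindsight

We first study how the hindsight optimum changes with the time scale. A *curve* is a convex function $f:\mathbb R\to\mathbb R$ such that
$$f(\lambda)\ge\max\{1,|\lambda|\},\qquad f(\theta)=\theta,\qquad f(\lambda)-\lambda\text{ is nonincreasing}.\tag{2}$$
Section 4 attaches a curve $f_b$ to each block $b$. It gives the best Lagrangian value per unit of budget when money has shadow price $\lambda$. In this section, $(f_b)$ is any stationary random sequence of curves.

For an interval $I$ of blocks, define
$$F_I=\frac1{|I|}\sum_{b\in I}f_b,\qquad D_I=\min_\lambda F_I(\lambda),\qquad V(I)=|I|D_I.$$
Then $F_I$ is a curve, $D_I\in[1,\theta]$, and $V$ is superadditive.

For a temperature $h\in(0,1/100]$, the *Gibbs distribution* of $I$ has density
$$\pi_I(\lambda)=F_I(\lambda)^{-1-1/h}/Z_I,\qquad Z_I=\int_{\mathbb R}F_I^{-1-1/h}.$$
Two intervals $I,I'$ are *$(h,\eta)$-close* if $\mathrm{TV}(\pi_I,\pi_{I'})\le\eta$ and $|\ln(D_I/D_{I'})|\le\eta$. Here TV denotes total variation distance.

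**Lemma 1.** *Let $\ell\ge1$ and $\eta\in(0,1]$. Let $p_k$ be the probability that two adjacent intervals of $2^k\ell$ blocks are not $(h,\eta)$-close. Then $\sum_{k\ge0}p_k\le20\Lambda/(h\eta^2)$.*

*Proof.* Put $\Phi(I)=\ln D_I-\ln Z_I$, and let $\lambda^*$ minimize $F_I$. By (2), $F_I(\lambda)\ge\max\{D_I,|\lambda|\}$ and $F_I(\lambda^*+x)\le D_I+x$ for $x\ge0$. Integrating gives
$$hD_I^{-1/h}\le Z_I\le4D_I^{-1/h}.$$
Hence $\Phi$ takes values in a fixed interval of length $(1+1/h)\ln\theta+\ln(4/h)\le2\Lambda/h$.

Let $I,I'$ be adjacent and of equal length. Then $D_{I\cup I'}\ge(D_I+D_{I'})/2$ and $F_{I\cup I'}\ge\sqrt{F_IF_{I'}}$, so
$$\Phi(I\cup I')-\frac{\Phi(I)+\Phi(I')}2\ \ge\ \ln\cosh\Big(\tfrac12\ln\frac{D_I}{D_{I'}}\Big)-\ln\int\sqrt{\pi_I\pi_{I'}}.$$
The last integral is at most $\sqrt{1-\mathrm{TV}(\pi_I,\pi_{I'})^2}$. The right side is therefore nonnegative, and it is at least $\eta^2/10$ when the intervals are not close. By stationarity, the expectations of the left side telescope over $k$. □

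The next lemma turns closeness into a forecast. Fix $L=200$. The *center* $\hat\lambda$ and *radius* $w$ of an interval are defined by letting $\hat\lambda\pm w$ be the first and third quartiles of its Gibbs distribution.

**Lemma 2.** *Let $I_0$ have center $\hat\lambda$ and radius $w$. If $\mathrm{TV}(\pi_I,\pi_{I_0})\le1/8$, then*
$$F_I(\lambda)\le(1+3h)D_I\ \text{ for }|\lambda-\hat\lambda|\le w,\qquad F_I(\hat\lambda\pm Lw)\ge(1+h)F_I(\hat\lambda).$$
*Both inequalities also hold for any disjoint union of such intervals $I$.*

*Proof.* We drop the subscript $I$. If $|\lambda-\hat\lambda|\le w$, then $\pi$ puts mass at least $1/8$ on each side of $\lambda$. Suppose that $F(\lambda)>D$ and that $\lambda$ lies to the right of a minimizer $\lambda^*$; the other side is symmetric.

Consider the line through $(\lambda^*,D)$ and $(\lambda,F(\lambda))$, with slope $s>0$. The curve lies below it on $[\lambda^*,\lambda]$ and above it afterwards. Hence
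$$\int_\lambda^\infty F^{-1-1/h}\le\frac hsF(\lambda)^{-1/h},\qquad\int_{\lambda^*}^\lambda F^{-1-1/h}\ge\frac hs\big(D^{-1/h}-F(\lambda)^{-1/h}\big).$$
It follows that $1/8\le\pi([\lambda,\infty))\le(D/F(\lambda))^{1/h}$. Thus $F(\lambda)\le8^hD\le(1+3h)D$.

Next, $\pi$ puts mass at least $3/8$ on $[\hat\lambda-w,\hat\lambda+w]$, so its maximum density is at least $3/(16w)$. By the first part, $\pi(\hat\lambda)\ge8^{-1-h}\cdot3/(16w)$. Suppose the second inequality fails. By convexity, the density is then at least $e^{-1-h}\pi(\hat\lambda)>1/(Lw)$ on an interval of length $Lw$, which is impossible.

For a union, $F$ is the weighted average of the curves, and $D$ is at least the weighted average of their minima. □

Taking $I=I_0$ and using $F\ge|\lambda|$ gives
$$|\hat\lambda|+w\le2D_{I_0}\le2\theta.\tag{3}$$

## 4 The Pricing Bandit on Random Campaigns

We first reduce semi-bandit pricing to choosing one shadow price per block. We then present GIP, analyze it, and turn to unknown budgets.

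### Feedback

Put $\zeta=\varepsilon^2/8$, $\gamma=\zeta\rho/(n\theta)$, $U=2nK/\gamma$ and $S=(n+1)U/\rho$. None of these depends on $a$.

**Lemma 3.** *Let $a$ be large, and ignore the halting rule. There is a stationary sequence of $S$-Lipschitz curves $f_b$, each revealed at the end of its block, with the following properties.*

*(i) In block $b$ the buyer may* play *any $\lambda\in[-2L\theta,2L\theta]$. She then observes a virtual reward $r_b\ge0$ and a virtual payment $x_b\in[0,S]$ such that*
$$r_b+\mu(1-x_b)\le f_b(\mu)\ \text{ for all }\mu\in\mathbb R,\qquad r_b+\lambda(1-x_b)\ge f_b(\lambda)-\zeta.\tag{4}$$
*She may also* idle*, which gives $r_b=x_b=0$. Her choices do not affect the curves.*

*(ii) Let $\mathcal C$ be a campaign whose length $W\ge a^2$ is a multiple of $a$. For any adaptive choices, with probability at least $1-5e^{-W/a}$,*
$$\text{payment}\le\rho a\sum_bx_b+2\zeta B,\qquad G\ge\rho a\sum_br_b-2\zeta B,\qquad\mathrm{OPT}\le(D_{\mathcal C}+3\zeta)B.\tag{5}$$

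*Proof.* **Estimates.** Each slot independently is an exploration slot with probability $\gamma$, also in idle blocks. In such a slot, one uniformly random price is offered to all sellers. Set $(\hat r_t^i(e),\hat m_t^i(e))=\frac K\gamma(r_t^i(e),m_t^i(e))$ if $e$ is explored in slot $t$, and $(0,0)$ otherwise.

Give each seller two further actions. The action $\bot$ has estimate $(0,0)$. The action $\top$ offers price $1$ and has estimate $(1,1)$. Add a dummy seller $0$ with two actions, whose estimates are $(0,0)$ and $(0,2\rho)$ and which have no real effect. All estimates are known at the end of the slot, and they satisfy $\hat r\le\theta\hat m$ and $\hat m\le U$.

**Learners.** Let $\Gamma$ be a grid of mesh $\zeta/(4S)$ in $[-2L\theta,2L\theta]$. For every seller and every $\lambda\in\Gamma$, run an exponential-weights learner with payoff $\hat r-\lambda\hat m$, restarted in each block. Its experts are the seller's actions *and all the learners of the same seller*.

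Given the current weights $q^\lambda$, define action distributions $\nu^\lambda$ by
$$\nu^\lambda(e)=q^\lambda(e)+\sum_{\mu\in\Gamma}q^\lambda(\mu)\nu^\mu(e).$$
Actions have positive weight, so this system has a unique solution, namely the absorption probabilities of a Markov chain. Expert $\mu$ is credited with the payoff of $\nu^\mu$. Learner $\lambda$ then earns exactly the payoff of $\nu^\lambda$.

On every payoff sequence of length $a$, the regret of exponential weights is at most the payoff range times $\sqrt{(a/2)\ln(\#\text{experts})}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). For large $a$, this is at most $\zeta\rho a/(2n+2)$.

**Curves.** For each action and each learner of seller $i$, sum its estimated reward and payment over block $b$ and divide by $\rho a$. Let $\mathcal P_b^i$ be the set of these pairs, and put
$$f_b(\mu)=\mu+\sum_{i=0}^n\max_{(r,x)\in\mathcal P_b^i}(r-\mu x).$$
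This function is convex with slopes in $[1-S,1]$, and $f_b(\theta)=\theta$. The action $\bot$ gives $f_b(\mu)\ge\mu$, and the dummy seller gives $f_b(\mu)\ge-\mu$. Mixing $\top$ with weight $\rho/n$ and $\bot$ otherwise gives $f_b\ge1$. The curve depends only on the market and the exploration coins in block $b$, so the sequence is stationary.

To play $\lambda$, follow the learners of the nearest grid point in all non-exploration slots. Let $(r_b,x_b)$ be the sum of their pairs. The first part of (4) holds by definition. In the second, regret and rounding each cost at most $\zeta/2$.

**Concentration.** Condition on the start. Given the past, the expected real payment in a slot exceeds the expected estimated payment by at most $\gamma n\le\zeta\rho$. The expected real reward falls short of the expected estimated reward by at most $\gamma n\theta=\zeta\rho$. All per-slot quantities lie in $[0,\theta\rho S]$. Azuma's inequality gives the first two bounds in (5), each with failure probability at most $e^{-W/a}$.

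For the third bound, take an optimal plan and discard the block in which it stops. This loses at most $n\theta a\le\zeta B$. Use the dummy seller to raise the expected payment to exactly $B$. Except with probability $3e^{-W/a}$, the estimated reward of this plan is at least $\mathrm{OPT}-2\zeta B$ and its estimated payment is within $\zeta B/\theta$ of $B$. A minimizer of $F_{\mathcal C}$ has absolute value at most $\theta$. Evaluating the plan there gives $D_{\mathcal C}B\ge\mathrm{OPT}-3\zeta B$. □

### The GIP Policy

GIP has an accuracy parameter $\varepsilon\le10^{-5}$. Put $d=\lceil2\log_2(1/\varepsilon)\rceil$, $P=2^{33}$ and $T=W/a$.

**Stages.** Split the $T$ blocks into consecutive segments of lengths $2^{-j}T$, for
$$j=d,\ \ d,d-1,\dots,2,\ \ 2,\dots,d-1,d,\ \ d.$$
GIP idles in the first and last segments. The others are *stages*, which grow in the first half and shrink in the second. A stage of *depth* $j$ has temperature $h_j=2^{j/4}\varepsilon\le1/100$, so short stages tolerate rough forecasts. Each stage is cut into $P$ equal *pieces*.

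**Forecast and Correction.** Each stage takes a center from the recent past. In each piece, GIP moves away from the center so as to correct its running overspend $Q$. It returns to the center once a fixed allowance for losses is used up.

> **Algorithm 1: Gibbs-based Pricing (GIP)**
>
> Set $Q=0$. For each stage $E$, of depth $j$ and piece length $\ell=|E|/P$:
>
> 1. Let $I_0$ be the $\ell$ blocks just before $E$. Compute its center $\hat\lambda$ and radius $w$ at temperature $h_j$. Put $\hat D=D_{I_0}$ and $u=h_j\hat D$.
> 2. For each piece of $E$:
>    - Let $\sigma=1$ if $Q\ge0$, and $\sigma=-1$ otherwise.
>    - Play $\hat\lambda+\sigma Lw$ until the losses $y_b=f_b(\hat\lambda)-r_b-\hat\lambda(1-x_b)$ in this piece sum to at least $6Lu\ell$. Play $\hat\lambda$ in the rest of the piece.
>    - Add the piece's total $\sum_b(x_b-1)$ to $Q$.

By (3), every shadow price played lies in the range allowed by Lemma 3.

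### Regret Analysis

**Upper Bound of Regret.**

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, let $a$ be large, and let $W_k=2^kW_0$, where $W_0$ is any positive multiple of $a^2$. On every sequence, GIP with accuracy $\varepsilon/10^5$ satisfies*
$$\sum_{k\ge0:\ W_k\le N/2}\Pr[\mathcal R(W_k)>\varepsilon]\le C\Lambda/\varepsilon.$$

In the proof, $\varepsilon$ denotes the accuracy parameter. It suffices to show that $\sum_k\Pr[\mathcal R(W_k)>5000\varepsilon]=O(\Lambda/\varepsilon)$.

The *neighborhood* of a stage $E$ consists of $E$, the $|E|$ blocks before it, and the $2|E|$ blocks after it. It may extend beyond the campaign. Cut it into $4P$ pieces of length $\ell$. Call the stage *calm* if all adjacent pieces are $(h_j,\eta)$-close, where $\eta=1/(400P)$.

In a calm stage, every piece of the neighborhood is $(h_j,1/100)$-close to $I_0$. By Lemma 2, every union $I$ of these pieces satisfies
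$$0.99\hat D\le D_I\le1.05\hat D,\tag{6}$$
$$F_I(\lambda)\le D_I+4u\quad\text{for }|\lambda-\hat\lambda|\le w,\tag{7}$$
$$F_I(\hat\lambda\pm Lw)\ge F_I(\hat\lambda)+0.99u.\tag{8}$$
Define the *capacity* of the stage as $M=u|E|/w$.

**Lemma 4.** *Let $Q_{in}$ and $Q_{out}$ be the values of $Q$ before and after a calm stage $E$. Then*
$$\sum_{b\in E}r_b\ge V(E)-7Lu|E|+\hat\lambda(Q_{out}-Q_{in}).$$
*Moreover, if $|Q_{in}|\le M/(2L)$, then $|Q_{out}|\le8LM/P$.*

*Proof.* Fix a piece $I$, and note that $u\ge\varepsilon\ge100\zeta$. By (4), a block played at $\hat\lambda$ has $y_b\le\zeta$. Every block has $0\le y_b\le\zeta+2SLw\le u\ell$, because $\ell\ge2^{-d}a/P$ and $a$ is large. Thus $\sum_{b\in I}y_b\le7Lu\ell$. Summing over the pieces gives the first claim.

Let $\delta=\sum_{b\in I}(1-x_b)$, so the piece replaces $Q$ by $Q-\delta$. Apply (4) at $\mu=\hat\lambda\pm w$ and use (7) to get
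$$w|\delta|\le\sum_{b\in I}y_b+4u\ell\le8Lu\ell.$$
We claim that $\sigma\delta\ge u\ell/(2Lw)$.

*Case 1: the whole piece is played at $\hat\lambda+\sigma Lw$.* Subtract the first inequality of (4), taken at $\hat\lambda$, from the second. By (8), $Lw\sigma\delta\ge(0.99u-\zeta)\ell\ge u\ell/2$.

*Case 2: the allowance is used up.* Put $s_b=(f_b(\hat\lambda)-f_b(\hat\lambda-\sigma w))/w$. For a block played at $\hat\lambda$, (4) gives $\sigma(1-x_b)\ge s_b-\zeta/w$. For a block played at $\hat\lambda+\sigma Lw$, (4) and convexity give
$$Lw\sigma(1-x_b)\ge f_b(\hat\lambda+\sigma Lw)-\zeta-f_b(\hat\lambda)+y_b\ge Lws_b+y_b-\zeta.$$
The losses of the latter blocks sum to at least $6Lu\ell$, and $\sum_{b\in I}s_b\ge-4u\ell/w$ by (7). Hence $\sigma\delta\ge(2u-\zeta)\ell/w$, which proves the claim.

So $\sigma\delta\in[M/(2LP),\,8LM/P]$, and therefore
$$|Q-\delta|\le\max\{|Q|-M/(2LP),\ 8LM/P\}.$$
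Iterating over the $P$ pieces completes the proof. □

**Lemma 5.** *Let $E$ and $E'$ be adjacent calm stages, in either order, and let primes mark the parameters of $E'$. Then $\hat D'\le1.07\hat D$, $|\hat\lambda'-\hat\lambda|\le9Lw$ and $M\le36LM'$.*

*Proof.* The shorter stage $I$ is a union of pieces of both neighborhoods. So (6) gives the first claim, and also $u/2\le u'\le2u$.

By (8) and convexity, $F_I(\lambda)>D_I+8u$ whenever $|\lambda-\hat\lambda|\ge9Lw$. By (7) for $E'$, we have $F_I(\hat\lambda'\pm w')\le D_I+8u$. Hence $|\hat\lambda'-\hat\lambda|+w'\le9Lw$. The last claim follows because $|E|\le2|E'|$. □

*Proof of Theorem 1.* Fix a position in the list of stages, of depth $j$. Its piece length doubles with $k$. By Lemma 1, the probabilities that this stage is not calm sum over $k$ to at most $80P\Lambda/(h_j\eta^2)$. Since $h_j$ grows geometrically, the sum over all positions is $O(\Lambda/\varepsilon)$. The failure probabilities of (5) sum to $O(1)$. It remains to bound the regret of a campaign $\mathcal C$ in which all stages are calm and (5) holds.

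*Budget.* We have $P\ge576L^3$. By induction, Lemmas 4 and 5 show that every stage starts with $|Q|\le M/(2L)$ and ends with $|Q|\le8LM/P$.

Curves have slope at most $1$, so (8) gives $u/w\le2L$. The last stage therefore ends with $|Q|\le2^{-d}T/2$. As GIP idles in two segments of length $2^{-d}T$, we get $\sum_bx_b\le(1-1.5\cdot2^{-d})T$. Since $\zeta\le2^{-d}/4$, the real payment is at most $(1-2^{-d})B\le B-n$. Thus GIP is never halted.

*Size of the errors.* The neighborhood of the last growing stage is $\mathcal C$ itself. By (6) and Lemma 5, a stage of depth $j$ has $\hat D\le1.07^jD_{\mathcal C}$. Writing $u_E$ for the value of $u$ in stage $E$, we obtain
$$\sum_Eu_E|E|\le2\varepsilon V(\mathcal C)\sum_{j\ge2}\big(1.07\cdot2^{-3/4}\big)^j\le3\varepsilon V(\mathcal C).\tag{9}$$
Also $(1.07/2)^d\le\varepsilon$. So each idle segment has $V\le1.05\varepsilon V(\mathcal C)$, and $|\hat\lambda Q_{out}|\le\varepsilon V(\mathcal C)$ in the last stage.

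*Reward.* Add the reward bounds of Lemma 4, and sum the terms $\hat\lambda(Q_{out}-Q_{in})$ by parts. The transition from a stage $E$ to the next costs at most $9Lw\cdot8LM/P\le u_E|E|$. Therefore
$$\sum_br_b\ge\sum_EV(E)-(7L+1)\sum_Eu_E|E|-\varepsilon V(\mathcal C).\tag{10}$$

*Benchmark.* For a growing stage $E$, let $H$ be the part of $\mathcal C$ before it. For a shrinking stage, let $H$ be the part after it. In both cases $|H|=|E|$, and evaluating at $\hat\lambda$ in (7) gives
$$V(H\cup E)\le V(H)+V(E)+8u_E|E|.$$
In the same way, joining the two halves of $\mathcal C$ adds at most $16u_E|E|$, where $E$ is the last growing stage. Including the idle segments,
$$V(\mathcal C)\le\sum_EV(E)+24\sum_Eu_E|E|+2.1\varepsilon V(\mathcal C).\tag{11}$$

By (9)–(11), $\sum_br_b\ge(1-4300\varepsilon)V(\mathcal C)$. Together with (5) and $D_{\mathcal C}\ge1$, this bounds the relative regret by $5000\varepsilon$. □

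**Remark 1 (General knapsack bandits).** Consider any oblivious semi-bandit with one resource, a null action, and finitely many actions per coordinate. Suppose that $0\le r\le\bar r\,m$ and $m\le1$. For $\tau\in(0,\bar r]$, add an action that sets aside one unit of the resource and is credited with reward $\tau$. After rescaling, (1) holds with $\theta=\bar r/\tau$, and the credited reward is at most $\tau B$. So Theorem 1 holds with the bad event $G<(1-\varepsilon)\mathrm{OPT}-\tau B$.

**Lower Bound of Regret.** The count is optimal among bounds that hold for all rates, however large $W_0$ is.

**Theorem 2.** *Let $c_{min}<1$, $\theta\ge2$, $\varepsilon\le1/10$ and $H=\lfloor\ln\theta/(6\varepsilon)\rfloor$. Take one seller and $\rho=c_{min}/(4\cdot8^{H-1})$. There is a set of $2H+1$ prices with the following property. For every multiple $W_0$ of $4$ with $\rho W_0\ge7/\varepsilon$, and every policy, some sequence has*
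$$\sum_k\Pr[\mathcal R(2^kW_0)>\varepsilon]\ge H/16=\Omega(\Lambda/\varepsilon).$$
*This holds even against the best fixed price, and even if the policy sees all past and current costs and values.*

*Proof.* An item of *level* $z\in\{0,\dots,2H\}$ has cost $c_{min}^{z/(2H)}$ and value $v_{max}^{z/(2H)}$. Its value per unit cost is $\beta^z$, where $\beta=\theta^{1/(2H)}\ge1+3\varepsilon$. The prices are these costs.

Let $N=8^HW_0/4$. For $j=1,\dots,H$, cut time into *$j$-cells* of $8^{j-1}W_0/4$ slots. Label each successive group of eight $j$-cells by
$$0,\ 1,\ \chi,\ 0,\ 0,\ 2,\ 0,\ 0,$$
where $\chi\in\{0,2\}$ is a fresh fair coin. The level of a slot is the sum of its $H$ labels.

Consider the length $W=8^{j-1}W_0$, which equals four $j$-cells. With probability at least $1/8$, the campaign starts in the first cell of a group. It then contains the second and third cells, and it ends before the sixth. The coarser labels are constant on it. Let $z_0$ be their sum plus $2(j-1)$.

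Every $j$-cell contains a $1$-cell in which all finer labels equal $2$. Hence the top level in the campaign is $z^*=z_0+\max\{1,\chi\}$. Since $B\le c_{min}W_0/4$, a single $1$-cell can absorb the whole budget. The fixed price of level $z^*$ therefore earns at least $\beta^{z^*}(B-1)$.

Fix all randomness except $\chi$, and let $y$ be the amount spent before the third cell. The policy earns at most $\beta^{z^*}(y+(B-y)/\beta)$ if $\chi=0$, and at most $\beta^{z^*}(y/\beta+B-y)$ if $\chi=2$. For one of the two values,
$$G\le\tfrac12(1+1/\beta)\beta^{z^*}B\le(1-1.15\varepsilon)\beta^{z^*}B<(1-\varepsilon)\beta^{z^*}(B-1).$$
So each of the $H$ lengths is bad with probability at least $1/16$. Averaging over the coins gives one sequence with the required sum. □

**Remark 2 (The start must be random).** Take one seller with cost $1$, let $\rho=3/8$, and start every campaign at slot $1$. For $k=3,6,\dots$, give value $2$ to the slots in $(W_k/8,W_k/2]$. Give the slots in $(W_k/2,W_k]$ a common value, $1$ or $4$, by a fair coin. A policy that buys at most $W_k/4$ items in the first half loses at least $W_k/8$ if the value is $1$. Otherwise it loses at least $W_k/4$ if the value is $4$. So every third length has relative regret at least $1/12$ with probability at least $1/2$.

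### Extension to Unknown Budget

Now the policy knows $\rho$ but neither $B$ nor $W$. It runs until the campaign ends or it is halted.

Our policy, *Doubling-Pace*, works in phases. Phase $l$ consists of the $T_l=2^l$ blocks after block $2^l$, and uses $\kappa=\ln(\theta/\varepsilon)/(\varepsilon T_l)$. The policy idles in the first block and in phases with $\kappa S^2>\varepsilon$. Every other phase starts with $Q=0$. In block $b$ the policy plays $\lambda_b=\varepsilon e^{\kappa Q}$, or idles if $\lambda_b>\theta$. It then sets
$$Q\leftarrow\max\{0,\ Q+x_b-(1-5\varepsilon)\}.$$

**Theorem 3.** *Let $\varepsilon\le1/10$, let $a$ be large, and put $p=\lceil\log_2(2\ln(\theta/\varepsilon)/\varepsilon^3)\rceil$. For $J$ consecutive integers $k$ with $2^k\ge a$, let $W_k\le N/2$ be any multiple of $a$ in $[2^ka,2^{k+1}a)$. On every sequence, Doubling-Pace satisfies*
$$\frac1J\sum_k\mathbb E[\mathcal R(W_k)]\le40\varepsilon+\frac{4p\ln\theta}J.$$
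*For $J\ge10\Lambda$ and $\varepsilon=\Lambda/J$, this is $O(\Lambda\ln J/J)$.*

*Proof.* Fix a campaign $\mathcal C$ of $T=W_k/a$ blocks. The phases it meets satisfy $\sum_lT_l\le2T$.

*Budget.* The policy idles when $Q>\varepsilon T_l$, so $Q\le\varepsilon T_l+S\le2\varepsilon T_l$ in each active phase. Hence $\sum_bx_b\le(1-5\varepsilon)T+4\varepsilon T$. Under (5), the policy is never halted.

*One phase.* Take a prefix of an active phase, cut into windows $I$ of length $\ell\le\varepsilon/\kappa$. Put $\lambda_I=\max_{b\in I}\lambda_b$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $\kappa S^2\le\varepsilon$,
$$\lambda_{b+1}-\lambda_b\le\kappa\lambda_b(x_b-1+6\varepsilon)+\varepsilon\kappa.$$
The last term accounts for the truncation of $Q$ at zero. Summing over the prefix gives
$$\sum_b\lambda_bx_b\ge(1-6\varepsilon)\sum_b\lambda_b+\lambda_{end}/\kappa-2\varepsilon T_l,$$
where $\lambda_{end}$ is the value after the last update.

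The shadow price falls by a factor of at most $e^{\kappa}$ per block. So it is at least $(1-2\varepsilon)\lambda_I$ throughout the window after $I$. For the last window, $\lambda_{end}/\kappa\ge\ell\lambda_I$. Therefore
$$\sum_b\lambda_bx_b\ge(1-8\varepsilon)\sum_I\ell\lambda_I-2\varepsilon T_l.$$
The function $f_b(\lambda)-\lambda$ is nonnegative and nonincreasing, and it vanishes for $\lambda\ge\theta$. So every block $b\in I$, idle or not, satisfies $r_b-\lambda_bx_b+\zeta\ge(1-8\varepsilon)(f_b(\lambda_I)-\lambda_I)$. Adding these inequalities gives
$$\sum_br_b\ge(1-8\varepsilon)\sum_IV(I)-3\varepsilon T_l.\tag{12}$$

*All phases.* Take $\ell=2^{k-p}$ and apply (12) to the phases with $T_l\ge\varepsilon2^{k-1}$. These phases are active because $a$ is large. Their complete windows cover at least $(1-2\varepsilon)T$ blocks of $\mathcal C$. Averaging over these windows, put
$$\Xi=\ln D_{\mathcal C}-\operatorname{avg}_I\ln D_I+3\varepsilon.$$
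Superadditivity and the AM–GM inequality give $V(\mathcal C)\ge\sum_IV(I)\ge e^{-\Xi}V(\mathcal C)$. So $\Xi\ge0$ and $\sum_br_b\ge(1-14\varepsilon-\Xi)V(\mathcal C)$. By Lemma 3(ii), the expected relative regret is at most $16\varepsilon+\mathbb E\Xi$.

Let $\varphi(t)=\mathbb E\ln D_I\in[0,\ln\theta]$ for $|I|=t$. By superadditivity and concavity of the logarithm, $\varphi(2^k)$ is nondecreasing in $k$. Packing intervals of length $T$ into one of length $2^{k+p}$ likewise gives $\varphi(2^{k+p})\ge(1-2^{1-p})\varphi(T)\ge\varphi(T)-\varepsilon$. Thus
$$\mathbb E\Xi\le\varphi(2^{k+p})-\varphi(2^{k-p})+4\varepsilon.$$
The differences sum over $k$ to at most $2p\ln\theta$. Conditioning on the start, as in Section 2, costs a factor of two. □

The factor $\ln J$ cannot be removed.

**Theorem 4.** *Let $H=2^r$ with $r\ge12$, let $J=rH$ and $\rho=H^{-H}/4$, and let $a$ be a power of two. There are a two-seller sequence with $\theta=4$ and $H+2$ prices, and an arbitrarily late range of $J$ consecutive doublings, with the following property. Draw a doubling uniformly, and draw $W$ uniformly among the multiples of $a$ in it. Every policy that is not told $W$ or $B$, even one that knows the sequence, has*
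$$\Pr[\mathcal R(W)\ge2^{-11}/H]\ge2^{-11}.$$
*Hence its expected relative regret is $\Omega(\ln J/J)$. For $\varepsilon=2^{-12}/H$, it has $\Omega(\varepsilon^{-1}\ln\varepsilon^{-1})$ bad doublings in expectation.*

*Proof.* Let $b_1$ be a power of two such that $a$ and $1/\rho$ divide $b_1/32$. Put $b_j=H^{j-1}b_1$, $N=2b_{H+1}$ and $\beta=2^{1/H}$. The doublings cover $[b_1,b_{H+1})$.

All values are $1$. Seller 1 has a *bargain* of cost $1/4$ once every $1/(2\rho)$ slots, and has cost $1$ otherwise. Seller 2 has cost $\beta^{-z(t)}$, where $z(t)$ counts the $j\le H$ for which $t$ lies in the first half of its period of length $b_j$. The prices are these costs.

Fix $j\le H$, the policy's coins, and a start in the first quarter of a period of length $b_{j+1}$. Such starts have probability at least $1/4$. Consider lengths $W\in[2b_j,b_{j+1}/4]$. For all of them, seller 2's best value per unit cost is the same number $\psi\in[\beta,2]$, and the supply at this ratio can absorb $B$. In second halves of periods of length $b_j$, which we call *low halves*, every item other than a bargain has ratio at most $\psi/\beta$.

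A plan can buy all bargains and spend the rest at ratio $\psi$, using a fixed distribution. So $\mathrm{OPT}\ge\psi B+(1-\psi/4)\cdot\#\text{bargains}$. Call all spending other than $1/4$ per purchased bargain *extra*. Writing the value of a purchase at price $e$ as $\psi e+(1-\psi e)$, and using $1-1/\beta\ge1/(2H)$, we obtain
$$\mathrm{OPT}-G\ \ge\ \text{unspent budget}+\frac{\#\text{missed bargains}}2+\frac{\text{extra spending in low halves}}{2H}.\tag{13}$$

Let $X(t)$ be the spending in the first $t$ slots if the policy is never halted. It does not depend on $W$. Put $\Delta=b_j/8$. Call a low half $(t,t+4\Delta]$ *wasteful* if $X$ grows by at least $2.5\rho\Delta$ on it. A wasteful half contains extra spending of at least $\rho\Delta/2$. For any other low half, one of the following holds.

- $X(t)\ge\rho(t+\Delta/2)$. For $W\in[t+\Delta/4,t+\Delta/2]$, the policy is halted by slot $t$ and misses at least $\rho\Delta/2$ bargains.
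- $X(t+4\Delta)\le\rho(t+3\Delta)$. For $W\in[t+3.5\Delta,t+4\Delta]$, at least $\rho\Delta/2$ is unspent.

In both cases, (13) is at least $\rho\Delta/4\ge B/(8H)$ on a range of $\Delta/4$ lengths.

Now take a power of two $Y\in[8b_j,b_{j+1}/16]$. The range $[Y,2Y)$ contains at least $Y/(2b_j)$ low halves. If at least half of them are not wasteful, then (13) is at least $B/(8H)$ for a $1/128$ fraction of this doubling.

Otherwise their extra spending is at least $\rho Y/64$. For $W\in[3Y,4Y)$, the policy either incurs this spending or is halted by slot $2Y$ and misses at least $2\rho Y$ bargains. Either way, (13) is at least $B/(512H)$.

Since $\mathrm{OPT}\le4B$, the relative regret is at least $2^{-11}/H$ on a $1/128$ fraction of $[Y,2Y)$ or of $[2Y,4Y)$. There are $H(r-6)\ge J/2$ pairs $(j,Y)$, and each doubling is used by at most two of them. The probability is therefore at least $\frac12\cdot\frac12\cdot\frac14\cdot\frac1{128}=2^{-11}$. □

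## 5 Conclusion

For a buyer who starts at a random time and whose campaigns exceed a polynomial length, an oblivious market can force relative regret $\varepsilon$ at only $O(\Lambda/\varepsilon)$ budget scales in expectation. In this sense the best fixed price vector is learnable in the non-stochastic model. The count is optimal among bounds that hold for all rates, and at constant $\Lambda$ an unknown budget raises it by at least a logarithmic factor.

The guarantees are asymptotic. The fraction of bad scales decays only logarithmically in the range of lengths, which Theorem 2 shows to be unavoidable. The constant in Theorem 1 is very large, and we have not optimized it. Three questions remain open: the right count for a fixed rate per seller, the case of several budgets, and the joint dependence on $\Lambda$ and $J$ when the budget is unknown.
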